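# A SHARP COMPARISON OF THE SHIFT AND MONTE CARLO METHODS FOR STOPPING FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The shift method estimates the expectation of a functional $F$, measurable at a stopping time $T$, by averaging $F\circ\theta^k$ along a single path. Its efficiency is governed by the ratio of the asymptotic variance $\sigma^2(F)$ to $\mathrm{Var}(F)$. We determine the largest value of this ratio, within a factor 5, for every non-degenerate stationary ergodic Markov chain and every stopping time. For independent innovations we prove that

$$\sigma^2(F)\le\big(\sqrt{\mathbb E(T)}+\sqrt{\mathbb E(T)-1}\,\big)^2\,\mathrm{Var}(F),$$

and the constant is optimal. So, for a given supply of random numbers, the shift method never has more than four times the variance of Monte Carlo. More generally, it inherits every regularly varying rate of convergence of Monte Carlo, in any norm. For an $\alpha$-mixing Markov chain, the Central Limit Theorem holds for all square integrable functionals with $\mathbb E(T)<+\infty$ if and only if the *time-reversed* chain is uniformly ergodic. The proofs split the shifted paths into classes that do not overlap.

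*Keywords:* Shift method; Monte Carlo method; stopping time; asymptotic variance; Markov chain; rate of convergence

2020 Mathematics Subject Classification: Primary 60F05; 60F15; 65C05. Secondary 60G40; 60J05

## 1. Introduction and mathematical framework

A simulation program reads random numbers one after another, stops after $T$ of them and returns a value $F$. To compute $\mathbb E(F)$, the Monte Carlo method starts each run on unused numbers. The shift method (Bouleau [5], Ben Alaya [1]) discards only the first number of the previous run. If $\theta$ denotes the shift, its estimate is

$$\frac1n\sum_{k=0}^{n-1}F\circ\theta^k .$$

Ben Alaya and Pagès [2] proposed to apply the same average to the path of a stationary process, in particular of a Markov chain.

One framework covers both cases. Let $(Z_n)_{n\in\mathbb Z}$ be a stationary ergodic $\mathbb R^d$-valued Markov chain on its canonical space. Let $X_n:=\chi(Z_n)$, where $\chi$ is a Borel map such that the law of $Z_{n+1}$ given the past depends only on $X_n$. Then $(X_n)$ is a Markov chain, whose transition is denoted by $\pi$ and whose invariant law is denoted by $\nu$. Given $X_0$, the sequences $(Z_n)_{n\le0}$ and $(Z_n)_{n\ge1}$ are independent. Set $\mathcal F_n:=\sigma(X_0,Z_1,\dots,Z_n)$.

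- In the *Markov setting*, $X_n=Z_n$ and $\mathcal F_n=\sigma(X_0,\dots,X_n)$.
- In the *independent setting*, the $Z_n$ are i.i.d., $X_n$ is constant and $\mathcal F_n=\sigma(Z_1,\dots,Z_n)$. A stopping time $T$ is then the number of innovations read, and we write $m:=\mathbb E(T)$.

We assume that the model is *non-degenerate*: for $\nu$-a.e. $x$, the law of $Z_1$ given $X_0=x$ is not a Dirac mass. This is only used for lower bounds and necessary conditions.

For an a.s. finite stopping time $T$ and $F\in L^2(\mathcal F_T)$, set

$$S_n(F):=\sum_{k=0}^{n-1}\big(F\circ\theta^k-\mathbb E(F)\big),\qquad \sigma^2(F):=\limsup_{n\to+\infty}\frac{\mathbb E(S_n(F)^2)}n,\qquad \Gamma(T):=\sup_F\frac{\sigma^2(F)}{\mathrm{Var}(F)} .$$

The supremum is over the non-constant $F\in L^2(\mathcal F_T)$, with $\sup\emptyset:=0$. Thus $\Gamma(0)$ only concerns functions of one state, and it vanishes in the independent setting. The following results are known.

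1. In the independent setting, $\sigma^2(F)$ is finite and the Central Limit Theorem (CLT) holds if $F\in L^2$ and $T$ has a moment of order greater than 2 [1].
2. For an $\alpha$-mixing process with $\sum_n\alpha(n)^{\delta/(2+\delta)}<+\infty$, the same is true if $F\in L^{2+\delta}$ and $T\in L^p$ for some $p>(2+\delta)/(1+\delta)$ [2].
3. In the independent setting, $(F\circ\theta^{-k})_k$ is $\varphi$-mixing with $\varphi(n)\le\mathbb E(T-n)_+$. Ibragimov's theorem [15] therefore applies when $\sum_i(\mathbb E(T-2^i)_+)^{1/2}<+\infty$.
4. Chazottes, Gallo and Takahashi [7] prove Gaussian concentration for one-sided finitary codings of i.i.d. sequences with integrable coding length. Their bound involves the oscillation of the observable instead of its variance. Briceño, Kosloff and Paviato [6] prove CLTs for regular observables of two-sided codings under higher moments.
5. Chains with $\Gamma(0)<+\infty$ are called variance bounding [10, 18]. Limit theorems for Banach space valued functions of the state of a chain are given by Chen [8].

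None of these results says how the shift method compares with Monte Carlo. With $n$ random numbers, Monte Carlo makes about $n/m$ runs and has asymptotic variance $m\,\mathrm{Var}(F)/n$. The shift method makes about $n$ runs and has asymptotic variance $\sigma^2(F)/n$. So the comparison depends on the ratio $\sigma^2(F)/\mathrm{Var}(F)$. Ben Alaya and Pagès point out that they have no satisfactory estimate of this ratio, and that its size might offset the advantages of the method [2, Sections 1 and 8].

Our aim is to provide this estimate. Let $u$ be the density of the occupation measure of the chain before $T$:

$$\int_Bu\,\mathrm d\nu=\mathbb E\Big(\sum_{l=0}^{T-1}\mathbf 1_B(X_l)\Big),\qquad \lambda=\lambda(T):=\operatorname*{ess\,sup}u. \tag{1}$$

Note that $\int u\,\mathrm d\nu=\mathbb E(T)$, and that $\lambda=m$ in the independent setting. We prove, with no mixing or moment assumption, that

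$$\max\big(\Gamma(0),\lambda(T)\big)\ \le\ \Gamma(T)\ \le\ \Gamma(0)+4\lambda(T). \tag{2}$$

In the independent setting the supremum of $\Gamma(T)$ at fixed $m$ is exactly $(\sqrt m+\sqrt{m-1})^2$. This is the square of the case $\gamma=1/2$ of the constant

$$\kappa_\gamma(m):=\frac1{m^\gamma-(m-1)^\gamma},\qquad 0<\gamma\le1,$$

which turns out to be the exact price for transferring an almost sure Monte Carlo rate of index $\gamma$ to the shift method. We write $\kappa:=\kappa_{1/2}$.

When $T$ is deterministic, one can split the runs into $T$ classes of independent runs according to $k$ modulo $T$. This idea is due to Hoeffding [14], and Janson [16] extended it to deterministic dependency graphs. Here the overlaps are random and depend on the values being averaged. We build the classes on line, by the first-fit rule of storage allocation (see e.g. [9]), and show that their sizes decrease geometrically.

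Section 2 collects some standard tools. Section 3 describes the splitting. Section 4 proves (2) and identifies the best constant. Section 5 gives necessary and sufficient conditions for the CLT, first for a given stopping time and then for all integrable ones. Section 6 treats general rates of convergence in the independent setting, and Section 7 applies the results to hitting times.

Throughout, $\|\cdot\|_p$ is the $L^p$-norm and $T_k:=T\circ\theta^k$. Except in the notation $\Gamma(0)$, stopping times are a.s. finite and not a.s. zero. Since $\{T\ge1\}\in\sigma(X_0)$, this implies $\lambda\ge1$.

## 2. Some background

### 2.1. Martingales and ergodic averages

Two variables of $L^2$ are *cohomologous* if their difference is $H-H\circ\theta$ for some $H\in L^2$. Every $G\in L^2$ is cohomologous to $G\circ\theta^l$, $l\in\mathbb Z$. We call *martingale increment* a $\sigma(Z_n,n\le1)$-measurable $D\in L^2$ with $\mathbb E(D\mid Z_n,n\le0)=0$. The CLT for stationary ergodic martingale increments [3, Theorem 23.1] gives the following.

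**Proposition 1.** *If $F-\mathbb E(F)$ is cohomologous to a martingale increment $D$, then $\mathbb E(S_n(F)^2)/n\to\mathbb E(D^2)$ and $S_n(F)/\sqrt n\xrightarrow{\mathcal L}\mathcal N(0;\mathbb E(D^2))$.*

We also use the maximal ergodic inequality (see [17]): for $G\ge0$ and $a>0$,

$$\mathbb P\Big(\sup_{n\ge1}\frac1n\sum_{k=0}^{n-1}G\circ\theta^k>a\Big)\le\frac{\mathbb E(G)}a. \tag{3}$$

### 2.2. Time reversal and mixing

The reversed sequence $(X_{-n})$ is a Markov chain with invariant law $\nu$. Its transition $\pi_*$ satisfies $\pi_*^nh(X_0)=\mathbb E(h(X_{-n})\mid X_0)$. Set

$$\varphi_*(n):=\operatorname*{ess\,sup}_x\ \sup_B|\pi_*^n(x,B)-\nu(B)|=\sup_{0\le h\le1}\|\pi_*^nh-\nu(h)\|_\infty .$$

The two expressions agree because the Borel $\sigma$-field is countably generated. The reversed chain is *uniformly ergodic* if $\varphi_*(n)\to0$.

The number $2\varphi_*(n)$ is the norm of $\pi_*^n-\nu$ on $L^\infty(\nu)$, so it is non-increasing and submultiplicative. Hence $\varphi_*(n)$ decreases geometrically as soon as $\varphi_*(r)<1/2$ for some $r$. The Cauchy–Schwarz inequality gives $|\pi_*^nh-\nu(h)|^2\le2\varphi_*(n)\big(\pi_*^n(h^2)+\nu(h^2)\big)$, whence

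$$|\mathrm{Cov}(h(X_0),h(X_n))|\le2\varphi_*(n)^{1/2}\,\mathrm{Var}(h(X_0)). \tag{4}$$

The chain is $\alpha$-*mixing* if there is a sequence $\alpha(n)\downarrow0$ such that $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|\le\alpha(n)$ for all $A\in\sigma(X_k,k\le0)$ and $B\in\sigma(X_k,k\ge n)$. Integrating $\pi_*^nh-\nu(h)$ over the set where it is positive, one then gets

$$\|\pi_*^nh-\nu(h)\|_1\le2\alpha(n),\qquad 0\le h\le1. \tag{5}$$

## 3. Splitting the shifted paths

### 3.1. The number of runs in progress

Run number $k$ starts at time $k$ and is completed at time $k+T_k$. The number of runs in progress at time $0$ is

$$R:=\sum_{l\ge0}\mathbf 1_{A_l},\qquad A_l:=\{T_{-l}>l\}.$$

By stationarity and (1), $\mathbb E(R\mid X_0)=u(X_0)$. The next lemma shows that a bound on this mean forces a geometric tail, however heavy the tail of $T$ may be. Its proof follows the classical argument for increasing processes with bounded potential (see [11]). In the independent setting it rests on the same one-sided factorization as [7, Theorem 4.7].

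When $\lambda<+\infty$, we set $q:=1-1/\lambda$ and assume in the proofs of upper bounds that $\lambda>1$. These proofs only use $u\le\lambda$, so the case $\lambda=1$ follows by enlarging $\lambda$ and passing to the limit.

**Lemma 1.** *Assume that $\lambda<+\infty$. For every integer $j\ge0$ and every $s\in[1,1/q)$,*

$$\mathbb E\big((R-j)_+\mid X_0\big)\le\lambda q^j,\qquad \mathbb E\big(s^{(R-1)_+}\mid X_0\big)\le\frac{1-q}{1-sq}. \tag{6}$$

*Proof.* The $\sigma$-fields $\mathcal G_l:=\sigma(X_{-l},Z_{-l+1},\dots,Z_0)$ increase with $l$, and $A_l\in\mathcal G_l$. Since $A_{l+i}\subset\{T_{-l-i}>i\}$, we have $\sum_{i\ge l}\mathbf 1_{A_i}\le R\circ\theta^{-l}$. The right-hand side depends only on $(Z_n)_{n\le-l}$, so it is independent of $\mathcal G_l$ given $X_{-l}$. Hence

$$\mathbb E\Big(\sum_{i\ge l}\mathbf 1_{A_i}\,\Big|\,\mathcal G_l\Big)\le u(X_{-l})\le\lambda. \tag{7}$$

Let $L$ be the first $l$ such that $\sum_{i\le l}\mathbf 1_{A_i}=j+1$. It is a $(\mathcal G_l)$-stopping time and $\{L<+\infty\}=\{R>j\}$. On $\{L=l\}$ one has $(R-j)_+=\sum_{i\ge l}\mathbf 1_{A_i}$. Setting $e_j:=\mathbb E((R-j)_+\mid X_0)$, we deduce from (7) that

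$$e_j\le\lambda\,\mathbb P(R>j\mid X_0)=\lambda(e_j-e_{j+1}).$$

So $e_{j+1}\le qe_j$. As $e_0\le\lambda$, the first inequality follows.

Next, for every integer $r\ge0$,

$$s^{(r-1)_+}=1+(s-1)(r-1)_++(s-1)^2\sum_{j\ge2}s^{j-2}(r-j)_+ .$$

If $\mathbb P(\xi=r)=(1-q)q^{r-1}$, $r\ge1$, then $\mathbb E(\xi-j)_+=\lambda q^j$. Therefore $\mathbb E(s^{(R-1)_+}\mid X_0)\le\mathbb E(s^{\xi-1})=(1-q)/(1-sq)$. ∎

For $\gamma\in(0,1]$, define the non-decreasing weights $w_j:=q^{-(1-\gamma)(j-1)_+}$. Hölder's inequality and Lemma 1 give, for all $x_j\ge0$,

$$\sum_{j\ge1}x_j^\gamma\le(1-q^\gamma)^{\gamma-1}\Big(\sum_{j\ge1}w_jx_j\Big)^\gamma,\qquad \mathbb E(w_R\mid X_0)\le\frac{1-q}{1-q^\gamma}. \tag{8}$$

These two constants combine into

$$(1-q^\gamma)^{\gamma-1}\Big(\frac{1-q}{1-q^\gamma}\Big)^\gamma=\frac{(1-q)^\gamma}{1-q^\gamma}=\kappa_\gamma(\lambda). \tag{9}$$

### 3.2. Colouring the runs

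We give the runs $k=0,1,2,\dots$ colours $J_k$, by induction. If $T_k=0$, set $J_k:=0$. Otherwise $J_k$ is the least positive colour that no run in progress is using:

$$J_k:=\min\big(\{1,2,\dots\}\setminus\{J_i:\ 0\le i<k,\ i+T_i>k\}\big).$$

The following properties are immediate.

- (P1) $J_k$ is $\mathcal F_k$-measurable.
- (P2) $J_k\le R\circ\theta^k$.
- (P3) If $i<k$ and $J_i=J_k$, then $i+T_i\le k$.

Set $N_j(n):=\#\{0\le k<n:J_k=j\}$.

In the independent setting each colour is an exact Monte Carlo sample. Let $Y:=(Z_1,\dots,Z_T)$ be the stopped path. Fix $j\ge1$ and let $k_1<k_2<\cdots$ be the runs of colour $j$, with $k_i:=+\infty$ if there are fewer than $i$ of them. Set $Y_i^j:=Y\circ\theta^{k_i}$ if $k_i$ is finite. Otherwise set $Y_i^j:=Y'_i$, where $(Y'_i)$ is a sequence of independent copies of $Y$, independent of $(Z_n)$.

**Lemma 2.** *In the independent setting, for every $j\ge1$, the variables $Y_i^j$, $i\ge1$, are independent copies of $Y$. For all integers $n,N\ge0$, the event $\{N_j(n)>N\}$ is independent of $(Y_i^j)_{i>N}$.*

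*Proof.* Let $\mathcal H_i:=\sigma(k_1,\dots,k_{i+1},Y_1^j,\dots,Y_i^j)$ and let $A\in\mathcal H_i$. For finite $k$, (P1) and (P3) show that $A\cap\{k_{i+1}=k\}\in\mathcal F_k$. This event is thus independent of $Y\circ\theta^k$. The event $A\cap\{k_{i+1}=+\infty\}$ depends only on $(Z_n)$ and $Y'_1,\dots,Y'_i$, so it is independent of $Y'_{i+1}$.

Summing over the values of $k_{i+1}$, we find that $Y^j_{i+1}$ has the law of $Y$ and is independent of $\mathcal H_i$. Both claims follow, since $\{N_j(n)>N\}=\{k_{N+1}<n\}\in\mathcal H_N$. ∎

Different colours are not independent, and we never use their joint law.

## 4. The asymptotic variance of stopping functionals

### 4.1. A two-sided estimate

**Theorem 1.** *Let $T$ be a stopping time and let $\lambda=\lambda(T)$.*

*(a) Assume that $\lambda<+\infty$. Let $F\in L^2(\mathcal F_T)$ and $f(X_0):=\mathbb E(F\mid X_0)$. Then, for every $n\ge1$,*

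$$\|S_n(F)-S_n(f(X_0))\|_2\le\big(\sqrt\lambda+\sqrt{\lambda-1}\,\big)\sqrt n\;\|F-f(X_0)\|_2. \tag{10}$$

*(b) Whether these quantities are finite or not,*

$$\max(\Gamma(0),\lambda)\le\Gamma(T)\le\Gamma(0)+\big(\sqrt\lambda+\sqrt{\lambda-1}\,\big)^2.$$

The lower bound comes from the following test functionals.

**Lemma 3.** *For every $c\in(0,\lambda)$ there is a bounded, centred, non-constant $F\in L^2(\mathcal F_T)$ which is cohomologous to a martingale increment and satisfies $\sigma^2(F)\ge c\,\mathrm{Var}(F)$.*

*Proof.* Set $R_\ell:=\sum_{l<\ell}\mathbf 1_{A_l}$ and $u_\ell(X_0):=\mathbb E(R_\ell\mid X_0)$. Since $u_\ell\uparrow u$, the set $C:=\{u_\ell>c\}$ has positive measure for $\ell$ large enough. Let $g:\mathbb R^d\to[0,1]$ be a Borel injection, and set

$$D:=\mathbf 1_C(X_0)\big(g(Z_1)-\mathbb E(g(Z_1)\mid X_0)\big),\qquad a(X_0):=\mathbb E(D^2\mid X_0).$$

The function $a$ vanishes outside $C$. By non-degeneracy it is positive a.e. on $C$. The functional

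$$F:=\sum_{l<\ell}\mathbf 1_{\{T>l\}}\,D\circ\theta^l$$

is a stopped martingale. It is $\mathcal F_T$-measurable and centred, and $\mathrm{Var}(F)=\nu(u_\ell a)>0$. Its $l$th term is $(\mathbf 1_{A_l}D)\circ\theta^l$, so $F$ is cohomologous to the martingale increment $R_\ell D$. By Proposition 1 and Jensen's inequality,

$$\sigma^2(F)=\mathbb E\big(R_\ell^2\,a(X_0)\big)\ge\nu(u_\ell^2a)\ge c\,\nu(u_\ell a)=c\,\mathrm{Var}(F). \tag{11}$$

∎

*Proof of Theorem 1.* (a) Set $G:=F-f(X_0)$, $G_k:=G\circ\theta^k$ and $v(X_0):=\mathbb E(G^2\mid X_0)$. As $F\mathbf 1_{\{T=0\}}$ is $\sigma(X_0)$-measurable, $G$ vanishes on $\{T=0\}$. So

$$S_n(G)=\sum_{j\ge1}\ \sum_{k=0}^{n-1}G_k\mathbf 1_{\{J_k=j\}}.$$

The Markov property gives $\mathbb E(G_k\mid\mathcal F_k)=0$ and $\mathbb E(G_k^2\mid\mathcal F_k)=v(X_k)$. If $i<k$, then $G_i\mathbf 1_{\{J_i=J_k=j\}}$ is $\mathcal F_k$-measurable by (P1) and (P3). The terms of the inner sum are therefore orthogonal, and

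$$\|S_n(G)\|_2\le\sum_{j\ge1}\sqrt{x_j},\qquad x_j:=\sum_{k=0}^{n-1}\mathbb E\big(\mathbf 1_{\{J_k=j\}}v(X_k)\big). \tag{12}$$

Take the weights $w_j$ with $\gamma=1/2$. By (P2), stationarity and the second inequality in (8),

$$\sum_{j\ge1}w_jx_j\le n\,\mathbb E\big(w_R\,v(X_0)\big)\le n\,\frac{1-q}{1-\sqrt q}\,\|G\|_2^2 .$$

The first inequality in (8), together with (9) and (12), yields $\|S_n(G)\|_2\le\kappa(\lambda)\sqrt n\|G\|_2$. This is (10).

(b) For the upper bound we may assume that $\Gamma(0)$ and $\lambda$ are finite. Since $\mathrm{Var}(F)=\mathrm{Var}(f(X_0))+\|G\|_2^2$, part (a) and the Cauchy–Schwarz inequality give

$$\sigma(F)\le\sqrt{\Gamma(0)\,\mathrm{Var}(f(X_0))}+\kappa(\lambda)\|G\|_2\le\sqrt{\Gamma(0)+\kappa(\lambda)^2}\,\sqrt{\mathrm{Var}(F)}.$$

The lower bound follows from $\mathcal F_0\subset\mathcal F_T$ and Lemma 3. ∎

### 4.2. The best constant for independent innovations

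**Theorem 2.** *In the independent setting, assume that $m=\mathbb E(T)<+\infty$.*

*(a) For every $F\in L^2(\mathcal F_T)$ and every $n\ge1$,*

$$\mathrm{Var}\Big(\frac1n\sum_{k=0}^{n-1}F\circ\theta^k\Big)\le\Big(1+\sqrt{1-1/m}\,\Big)^2\ \frac{m\,\mathrm{Var}(F)}n. \tag{13}$$

*(b) If $T=\min\{n\ge1:Z_n\in B\}$ with $\mathbb P(Z_1\in B)=1/m$, then $\Gamma(T)=(\sqrt m+\sqrt{m-1})^2$. So the constants in (10) and (13) are optimal for every value of $\lambda$ and $m$.*

*(c) For every $T$, one has $\Gamma(T)\ge m+\mathrm{Var}(R)/m$. Moreover $\Gamma(T)=m$ if and only if $R$ is a.s. constant.*

*Proof.* (a) This is (10), because $f$ is constant and $\lambda=m$.

(b) The case $m=1$ is trivial. Otherwise let $q=1-1/m$ and $F:=z^T$ with $1<z<q^{-1/2}$, so that $F\in L^2$. We have

$$F=z^T\mathbf 1_{\{T\le k\}}+z^k\mathbf 1_{\{T>k\}}\,F\circ\theta^k,$$

and $F\circ\theta^k$ is independent of $\mathcal F_k$. Hence $\mathrm{Cov}(F,F\circ\theta^k)=(qz)^k\,\mathrm{Var}(F)$. As $z\uparrow q^{-1/2}$,

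$$\frac{\sigma^2(F)}{\mathrm{Var}(F)}=\frac{1+qz}{1-qz}\longrightarrow\frac{1+\sqrt q}{1-\sqrt q}=\big(\sqrt m+\sqrt{m-1}\,\big)^2 .$$

(c) In (11), $a$ is now a constant, so $\Gamma(T)\ge\mathbb E(R_\ell^2)/\mathbb E(R_\ell)$. Letting $\ell\to+\infty$ gives $\Gamma(T)\ge\mathbb E(R^2)/m$. If $R$ is constant, it equals $m$, and (P2) shows that only $m$ colours are used. Then (12) and the Cauchy–Schwarz inequality give $\mathbb E(S_n(F)^2)\le mn\,\mathrm{Var}(F)$. ∎

4.2.1. *Remarks.* (a) The last factor in (13) is the asymptotic variance of Monte Carlo with $n$ random numbers. The first $n$ shifted runs use $\max_{k<n}(k+T_k)=n+o(n)$ of them a.s. So the loss is always less than 4. The gain is unbounded: if $F$ depends only on $Z_1$, it is a factor $m$. The cost counted here is the number of calls to the generator, not the number of arithmetic operations.

(b) Inequality (13) only involves the law of a partial sum. By time reversal it also holds for stopping rules that read the innovations backwards, as in coupling from the past.

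## 5. The Central Limit Theorem for stopping functionals

### 5.1. A given stopping time

For a variance bounding chain, the finiteness of $\lambda(T)$ is exactly what the CLT requires.

**Theorem 3.** *Let $T$ be a stopping time.*

*(a) If $\Gamma(0)<+\infty$ and $\lambda(T)<+\infty$ then, for every $F\in L^2(\mathcal F_T)$,*

$$\frac{\mathbb E(S_n(F)^2)}n\to\sigma^2(F)\qquad\text{and}\qquad\frac{S_n(F)}{\sqrt n}\xrightarrow{\mathcal L}\mathcal N(0;\sigma^2(F)).$$

*(b) If $\lambda(T)=+\infty$, the functionals $F$ for which $(S_n(F)/\sqrt n)_{n\ge1}$ is tight form a meagre subset of $L^2(\mathcal F_T)$. In particular the CLT fails for some $F\in L^2(\mathcal F_T)$.*

*Proof.* (a) We first deal with $f(X_0)=\mathbb E(F\mid X_0)$, by a known argument [10, 12]. By the Banach–Steinhaus theorem, $\|S_n(h(X_0))\|_2\le C\sqrt n\|h\|_2$ for all $n$ and all $h\in L^2(\nu)$. Conditioning on $X_0$, we see that $\Pi_n:=n^{-1}\sum_{k<n}\pi^k$ has norm at most $C/\sqrt n$ on the space $L^2_0(\nu)$ of centred functions. So $I-\Pi_n$ is invertible on $L^2_0(\nu)$ for large $n$. It is the product of $I-\pi$ and a polynomial in $\pi$. Hence $f-\mathbb E(F)=h-\pi h$ for some $h\in L^2_0(\nu)$, and $f(X_0)-\mathbb E(F)$ is cohomologous to the martingale increment $h(X_1)-\pi h(X_0)$.

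Now set $F_\ell:=\mathbb E(F\mid\mathcal F_\ell)$, which is $\mathcal F_{T\wedge\ell}$-measurable. For $l\ge1$, the Markov property shows that $(F_l-F_{l-1})\circ\theta^{1-l}$ is a martingale increment. So Proposition 1 applies to every $F_\ell$. As $\mathbb E(F-F_\ell\mid X_0)=0$, inequality (10) gives

$$\sup_{n\ge1}\frac{\|S_n(F)-S_n(F_\ell)\|_2}{\sqrt n}\le\kappa(\lambda)\|F-F_\ell\|_2\longrightarrow0\quad\text{as }\ell\to+\infty.$$

Hence $\sigma(F_\ell)\to\sigma(F)$, and both conclusions pass from $F_\ell$ to $F$.

(b) For each integer $a\ge1$, the set

$$\mathcal C_a:=\Big\{F\in L^2(\mathcal F_T):\ \sup_n\mathbb P\big(|S_n(F)|>a\sqrt n\big)\le1/8\Big\}$$

is closed. Every $F$ for which $(S_n(F)/\sqrt n)$ is tight belongs to some $\mathcal C_a$.

Suppose that $\mathcal C_a$ contains a closed ball of radius $r>0$. Taking differences, we get $\sup_n\mathbb P(|S_n(F)|>2a\sqrt n)\le1/4$ whenever $\|F\|_2\le r$. But Lemma 3 and Proposition 1 provide functionals of norm $r$ that satisfy the CLT with an arbitrarily large variance. This is a contradiction. So each $\mathcal C_a$ is nowhere dense, and Baire's theorem completes the proof. ∎

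### 5.2. All integrable stopping times

If $\nu$ could be simulated exactly, one Monte Carlo run in the Markov setting would cost $1+\mathbb E(T)$ draws on average. We now identify the chains on which the shift method always competes with this ideal method.

**Theorem 4.** *In the Markov setting, assume that the chain is $\alpha$-mixing, at any rate. The following are equivalent.*

*(i) The time-reversed chain is uniformly ergodic.*

*(ii) There is a constant $K$ such that $\sigma^2(F)\le K(1+\mathbb E(T))\,\mathrm{Var}(F)$ for every integrable stopping time $T$ and every $F\in L^2(\mathcal F_T)$.*

*(iii) For every such $T$ and $F$, $S_n(F)/\sqrt n$ converges in law to a centred, possibly degenerate, Gaussian variable.*

*(iv) For every such $T$ and $F$, the sequence $(S_n(F)/\sqrt n)_{n\ge1}$ is tight.*

*When they hold,*

$$\Gamma(T)\le8\,\mathbb E(T)+12\sum_{n\ge0}\varphi_*(n)^{1/2}. \tag{14}$$

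*Proof.* Assume (i). The series in (14) converges by Section 2.2, and (4) gives $\Gamma(0)\le4\sum_{n\ge0}\varphi_*(n)^{1/2}$. The event $A_l$ is contained in $\{T_{-l}>\lfloor l/2\rfloor\}$, which depends only on the $X_n$ with $n\le-\lceil l/2\rceil$. By the Markov property of the reversed chain,

$$\mathbb P(A_l\mid X_0)\le\mathbb P(T>\lfloor l/2\rfloor)+\varphi_*(\lceil l/2\rceil).$$

Summing over $l$ gives $\lambda(T)\le2\,\mathbb E(T)+2\sum_{n\ge0}\varphi_*(n)$. Theorem 1 now yields (14) and (ii), and Theorem 3(a) yields (iii). Each of (ii) and (iii) implies (iv).

Assume (iv). By Theorem 3(b), $\lambda(T)<+\infty$ for every integrable $T$. We claim that there are $n\ge1$ and $\delta>0$ such that

$$\nu(B)\le\delta\quad\Longrightarrow\quad\Big\|\frac1n\sum_{l=0}^{n-1}\pi_*^l\mathbf 1_B\Big\|_\infty\le\frac18. \tag{15}$$

If not, then for every $n\ge1$ there is a set $B_n$ with $\nu(B_n)\le2^{-n}$ and $\|\sum_{l<n}\pi_*^l\mathbf 1_{B_n}\|_\infty>n/8$. The stopping time $T:=\sum_nn\mathbf 1_{B_n}(X_0)$ is integrable. For $l<n$, its event $A_l$ contains $\{X_{-l}\in B_n\}$. Hence $u\ge\sum_{l<n}\pi_*^l\mathbf 1_{B_n}$ for every $n$, and $\lambda(T)=+\infty$. This contradiction proves (15).

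Choose $r$ with $16n\,\alpha(r)\le\delta$. Let $0\le h\le1$, and set

$$h_s:=\pi_*^sh-\nu(h),\qquad B:=\bigcup_{l=0}^{n-1}\{|h_{r+n-l}|>1/8\}.$$

By (5) and Markov's inequality, $\nu(B)\le\delta$. Moreover $|h_{r+n-l}|\le1/8+\mathbf 1_B$ for $l<n$. So (15) gives

$$|h_{r+n}|=\Big|\frac1n\sum_{l=0}^{n-1}\pi_*^lh_{r+n-l}\Big|\le\frac18+\frac18\qquad\nu\text{-a.e.}$$

Thus $\varphi_*(r+n)\le1/4$, which implies (i). ∎

## 6. General rates of convergence

We return to the independent setting. The comparison with Monte Carlo is not limited to variances, nor to real functionals.

Let $\Phi$ map the stopped paths into a vector space with a seminorm $\|\cdot\|$. We only assume that $(y_1,\dots,y_n)\mapsto\|\Phi(y_1)+\dots+\Phi(y_n)\|$ is measurable for every $n$. In applications $\Phi(Y)$ is a functional minus its expectation. It may take values in a separable Banach space, or be indexed by a countable family of parameters with the supremum norm. The cumulative errors of the shift and Monte Carlo methods are

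$$V_n:=\sum_{k=0}^{n-1}\Phi(Y\circ\theta^k),\qquad V'_n:=\sum_{i=1}^n\Phi(Y'_i).$$

Let $(b_n)_{n\ge1}$ be positive, non-decreasing and regularly varying of index $\gamma\in(0,1]$, and set $b_0:=0$. Potter's bound and the uniform convergence theorem [4, Section 1.5] give a constant $C$ such that

$$b_k\le C(k/n)^{\gamma/2}b_n\quad(0\le k\le n),\qquad\max_{0\le k\le n}\Big|\frac{b_k}{b_n}-\Big(\frac kn\Big)^\gamma\Big|\longrightarrow0. \tag{16}$$

By the zero–one law, $\Lambda:=\limsup_n\|V'_n\|/b_n$ is a.s. a constant in $[0,+\infty]$.

**Theorem 5.** *In the independent setting, assume that $m=\mathbb E(T)<+\infty$.*

*(a) Almost surely,*

$$\limsup_{n\to+\infty}\frac{\|V_n\|}{b_n}\le\frac{\Lambda}{m^\gamma-(m-1)^\gamma}.$$

*The constant is optimal for every $m\ge1$ and every $\gamma\in(0,1]$.*

*(b) If $\|V'_n\|/b_n$ is bounded in probability, or in $L^p$ for some $p\in[1,+\infty)$, then so is $\max_{k\le n}\|V_k\|/b_n$. The same holds for convergence to $0$ in probability or in $L^p$.*

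Set $M'_n:=\max_{k\le n}\|V'_k\|$. We need two elementary facts about independent sums.

**Lemma 4.** *Let $x,y\ge0$ and let $n,N,L\ge1$ be integers.*

*(a) If $\mathbb P(\|V'_k\|>y)\le1/2$ for all $k\le n$, then $\mathbb P(M'_n>x+y)\le2\,\mathbb P(\|V'_n\|>x)$.*

*(b) If $t:=\mathbb P(M'_{LN}>x)\le1/2$, then $\mathbb P(M'_N>2x)\le2t/L$.*

*Proof.* (a) This is Ottaviani's inequality. Stop at the first $k$ with $\|V'_k\|>x+y$. Independently of the past, $\|V'_n-V'_k\|\le y$ with probability at least $1/2$, and then $\|V'_n\|>x$.

(b) Cut $\{1,\dots,LN\}$ into $L$ blocks of length $N$. If $M'_{LN}\le x$, every partial sum inside every block has norm at most $2x$. So $1-t\le(1-\mathbb P(M'_N>2x))^L$. It follows that $L\,\mathbb P(M'_N>2x)\le-\log(1-t)\le2t$. ∎

*Proof of Theorem 5.* Set $M_N^j:=\max_{0\le r\le N}\|\sum_{i\le r}\Phi(Y_i^j)\|$. By Lemma 2, each process $(M^j_N)_N$ has the law of $(M'_N)_N$. Moreover

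$$\max_{k\le n}\|V_k\|\le\sum_{j\ge1}W_{j,n},\qquad W_{j,n}:=M^j_{N_j(n)}. \tag{17}$$

The main point is that the high colours are negligible, uniformly in $n$. By Lemma 1, $\mathbb P(R\ge j)\le mq^{j-1}$. Choose $c>0$ with $4^cq<1$ and set

$$\ell_j:=\lceil cj\rceil,\qquad E_j:=\{N_j(n)>4^{-\ell_j}n\ \text{ for some }n\ge1\}.$$

By (P2) and (3), $\mathbb P(E_j)\le4^{\ell_j}mq^{j-1}$. This bound decreases geometrically in $j$.

*Step 1: the almost sure bound.* We may assume that $\Lambda<+\infty$. Then $\limsup_nM'_n/b_n\le\Lambda$ a.s. The variables $\max_{k\le2^i}\|V'_{2^i+k}-V'_{2^i}\|$, $i\ge0$, are independent. The $i$th one has the law of $M'_{2^i}$ and is at most $2M'_{2^{i+1}}$. So the second Borel–Cantelli lemma shows that

$$\sum_{i\ge0}\mathbb P(M'_{2^i}>xb_{2^i})$$

is finite for $x$ large enough. Increasing $x$, we may assume that this sum is at most $1/2$. Lemma 4(b) with $L=2^{\ell_j}$ then gives

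$$\mathbb P\big(M^j_{2^i}>2x\,b_{2^{i+\ell_j}}\ \text{ for some }i\ge0\big)\le2^{-\ell_j}.$$

Almost surely, neither this event nor $E_j$ occurs when $j$ is large. Take such a $j$ and any $n$ with $N_j(n)\ge1$. Choose $i$ with $N_j(n)\le2^i<2N_j(n)$. Then $2^{i+\ell_j}\le2^{1-\ell_j}n\le n$, and (16) gives $W_{j,n}\le2xC\,2^{(1-\ell_j)\gamma/2}b_n$. Hence

$$\lim_{J\to+\infty}\ \sup_{n\ge1}\frac1{b_n}\sum_{j>J}W_{j,n}=0\quad\text{a.s.} \tag{18}$$

Now fix $J$ and $\varepsilon>0$. There is an a.s. finite variable $H$ such that $M_N^j\le(\Lambda+\varepsilon)b_N+H$ for all $N$ and all $j\le J$. By (16),

$$\limsup_n\frac1{b_n}\sum_{j\le J}W_{j,n}\le(\Lambda+\varepsilon)\limsup_n\sum_{j\ge1}\Big(\frac{N_j(n)}n\Big)^\gamma.$$

By (P2), $\sum_jw_jN_j(n)\le\sum_{k<n}w_R\circ\theta^k$. Birkhoff's theorem, (8) and (9) therefore bound the last upper limit by $\kappa_\gamma(m)$. With (17) and (18), this proves the inequality in (a).

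*Step 2: bounds in probability and in $L^p$.* Under the assumptions of (b), the number $y$ in Lemma 4(a) can be taken $O(b_n)$, or $o(b_n)$ in the case of convergence to $0$. So each assumption carries over from $\|V'_n\|$ to $M'_n$. Since $W_{j,n}\le M_n^j$, each single term of (17) satisfies the required conclusion. It remains to prove that $b_n^{-1}\sum_{j>J}W_{j,n}\to0$ as $J\to+\infty$, uniformly in $n$, in the relevant sense. Write $N:=\lfloor4^{-\ell_j}n\rfloor$.

For convergence in probability, choose $x$ with $\sup_n\mathbb P(M'_n>xb_n)\le1/2$. Outside $E_j$ we have $W_{j,n}\le M_N^j$. Lemma 4(b) with $L=2^{\ell_j}$, and (16), give

$$\mathbb P\big(W_{j,n}>2xC\,2^{-\gamma\ell_j/2}b_n\big)\le\mathbb P(E_j)+2^{-\ell_j}.$$

Both $2^{-\gamma\ell_j/2}$ and the right-hand side are summable in $j$, as required.

For $L^p$, let $A:=\sup_n\|M'_n\|_p/b_n$. We have

$$W_{j,n}\le M_N^j+\mathbf 1_{\{N_j(n)>N\}}\max_{r\le n}\Big\|\sum_{i=N+1}^{N+r}\Phi(Y_i^j)\Big\|.$$

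The two factors of the last term are independent by Lemma 2. Hence

$$\|W_{j,n}\|_p\le A\big(C\,2^{-\gamma\ell_j}+\mathbb P(E_j)^{1/p}\big)b_n,$$

and the bracket is summable in $j$. This proves (b).

*Step 3: optimality.* If $m=1$ the two methods coincide. Let $m>1$, let the $Z_n$ be uniform on $[0,1]$, and let $T:=\min\{n\ge1:Z_n\le1/m\}$. Put $s:=1/\gamma$ and $b_n:=n^\gamma$, and let $(\mathbf e_t)_{t\in[0,1]}$ be the unit vectors of $\ell^s([0,1])$. For $1<z<q^{-\gamma}$, take $\Phi(Y):=z^T\mathbf e_{Z_T}$.

Independent runs a.s. produce distinct unit vectors, so $\|V'_n\|^s/n\to\mathbb E(z^{sT})<+\infty$. The shifted runs that end at the same time form consecutive groups, whose sizes are independent copies of $T$. A group of size $r$ contributes $z+\dots+z^r$ times one unit vector, and different groups a.s. have different vectors. By the law of large numbers,

$$\frac{\|V_n\|^s}n\longrightarrow\frac1m\Big(\frac z{z-1}\Big)^s\,\mathbb E\big((z^T-1)^s\big)\quad\text{a.s.}$$

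Let $z\uparrow q^{-\gamma}$. Then $\|z^T\|_s\to+\infty$, so $\|z^T-1\|_s/\|z^T\|_s\to1$. The ratio of $\lim_n\|V_n\|/b_n$ to $\Lambda$ thus tends to $m^{-\gamma}/(1-q^\gamma)=\kappa_\gamma(m)$. ∎

**Remarks.** (a) Take $b_n=\sqrt{2n\log\log n}$ for large $n$. Then any functional that satisfies the bounded law of the iterated logarithm under independent sampling, in any Banach space, satisfies it along the shift. The constant is multiplied by at most $\sqrt m+\sqrt{m-1}$. Taking $b_n=n^{1/p}$, $1<p<2$, gives the Marcinkiewicz–Zygmund rate for real $F\in L^p(\mathcal F_T)$.

(b) The assumption $\mathbb E(T)<+\infty$ is necessary for each individual stopping time. If $\mathbb E(T)=+\infty$, Theorem 3(b) provides a real square integrable functional for which the Monte Carlo rate $\sqrt n$ fails along the shift.

## 7. Applications to hitting times

In the Markov setting, let $T_A:=\min\{n\ge0:X_n\in A\}$, where $\nu(A)>0$. This time is a.s. finite by ergodicity, and we assume $\nu(A)<1$. Here $A_l$ is the event that none of $X_0,X_{-1},\dots,X_{-l}$ lies in $A$. So $u(x)$ is the mean hitting time $\mathbb E^*_x(T_A)$ of the reversed chain started at $x$, and

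$$\lambda(T_A)=\operatorname*{ess\,sup}_x\ \mathbb E^*_x(T_A). \tag{19}$$

The ideal Monte Carlo method pays the average of these mean hitting times. By Theorem 1, on its worst functional the shift method pays their supremum.

### 7.1. A spectral gap is not sufficient

Let $X_{n+1}=aX_n+\sqrt{1-a^2}\,\xi_{n+1}$, where $0<a<1$ and the $\xi_n$ are independent standard Gaussian variables. This chain is reversible and has a spectral gap, so $\Gamma(0)<+\infty$. For $A=[-1,1]$, the mean hitting time tends to infinity with $|x|$. By (19) and Theorem 3(b), the CLT fails for some $F\in L^2(\mathcal F_{T_A})$.

### 7.2. The direction of time matters

On $\mathbb N$, let $X_{n+1}$ equal $X_n+1$ or $0$, each with probability $1/2$. Since $\pi(x,\cdot)\ge\frac12\delta_0$, the chain satisfies Doeblin's condition, and $T_{\{0\}}$ has a geometric tail. But the reversed chain needs exactly $x$ steps to go from $x$ to $0$. So $\lambda(T_{\{0\}})=+\infty$, and the CLT fails for some $F\in L^2(\mathcal F_{T_{\{0\}}})$. For failures of the CLT among square integrable functions of the state of a geometrically ergodic chain, see [13].

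Now take the reversed chain as the input. It decreases by one unit at each step until it reaches $0$, from which it jumps to $k\ge0$ with probability $2^{-k-1}$. It is not uniformly ergodic. Its own reversal is, so it satisfies all the conclusions of Theorem 4.

### 7.3. A Metropolis-like algorithm

The test chain of [2, Section 7.1] has transition $\pi(x,\cdot)=(1-\rho(x))\delta_x+\rho(x)\mu$, where $0\le\rho\le1$ and $\int\rho^{-1}\mathrm d\mu<+\infty$. It is reversible with respect to $\nu\propto\rho^{-1}\mu$. If $\rho\ge\varepsilon>0$, then $\varphi_*(n)\le(1-\varepsilon)^n$, and (14) gives

$$\sigma^2(F)\le\Big(8\,\mathbb E(T)+\frac{24}\varepsilon\Big)\mathrm{Var}(F)$$

for every integrable stopping time $T$ and every $F\in L^2(\mathcal F_T)$. This covers the example of [2, Section 7.1.3], where $\varepsilon=1/4$.

## 8. Conclusion

For a Markov input, the largest value of $\sigma^2(F)/\mathrm{Var}(F)$ over $L^2(\mathcal F_T)$ is determined, within a factor 5, by two numbers. One is its value $\Gamma(0)$ on functions of a single state. The other is the supremum $\lambda(T)$ of the occupation density before $T$.

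With independent innovations, the shift method inherits the rates of Monte Carlo under the sole condition $\mathbb E(T)<+\infty$. Its loss in variance per random number is less than 4, and this constant cannot be lowered. For an $\alpha$-mixing chain, a uniform comparison holds exactly when the reversed chain is uniformly ergodic.

The Markov property is used in Lemma 1 and in the orthogonality behind (12). We have not obtained a two-sided estimate for general non-Markovian $\alpha$-mixing inputs.
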